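# A Randomly Relaxed Newton-Type Algorithm for Alpha-Divergence NMF: Linear Convergence to Local Minimizers for Almost All Data and Initial Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakatsu and Takahashi gave a coordinate-wise Newton-type algorithm for nonnegative matrix factorization with the alpha-divergence, and proved that its limit points are stationary. We strengthen this theorem in the same setting, where the data are positive and the factors have a fixed positive lower bound. We show that the whole sequence converges, and that the convergence is linear for almost every data matrix. We then multiply each step by a random factor, for example one uniform on $[0,2]$, and halve the step if it increases the error. For almost every data matrix and almost every initial solution, this algorithm converges linearly to a local minimizer with probability one. The original algorithm lacks this property. For every alpha and suitable matrix sizes and update order, it converges to a saddle point on an open set of data and initial solutions.

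**Keywords:** Nonnegative matrix factorization · Alpha-divergence · Newton method · Linear convergence · Local minimizer

## 1 Introduction

Given a nonnegative matrix $X$, Nonnegative Matrix Factorization (NMF) looks for nonnegative matrices $W$ and $H$ with $X\approx WH^{\mathrm T}$ [1]. It is a standard way of extracting additive parts from images, sounds and documents.

The factors are computed by minimizing a nonconvex error function, and most guarantees concern stationarity only. For the alpha-divergence with a lower bound $\epsilon>0$ on the factors, Nakatsu and Takahashi [2] proposed a Newton-type coordinate descent algorithm. They proved that its iterates have limit points and that all of them are stationary. Later work includes other Newton-type methods for the alpha-divergence [3] and the Kullback–Leibler divergence [4,5], and majorization methods for the beta-divergence [6]. Stationarity is a weak conclusion, however, because saddle points are stationary too.

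Several results on avoiding saddle points are known. Those in [7–9] cover coordinate methods without constraints. Those in [10,11] allow constraints and concern saddle points on an active manifold, which for bound constraints requires strict complementarity. Without that condition, projected gradient descent can reach a saddle point with positive probability [12]. For NMF with the Euclidean error, Panageas et al. [13] proved that a multiplicative weights method almost never converges to a point violating the second-order necessary conditions. General theorems on generic local optimality [10,14] add a linear function of the variables to the objective function, so they do not apply when only $X$ is generic.

In this paper, we improve the theorem of [2] for positive data, every real $\alpha$ and every fixed $\epsilon>0$. We prove that the whole sequence converges, and that for almost every $X$ the convergence is linear and accuracy $\delta$ is reached in $O(\log(1/\delta))$ rounds. Our main result is that a random relaxation of the steps makes the limit a local minimizer with probability one, for almost every $X$ and almost every initial solution (Theorem 1). We assume neither isolated stationary points nor strict complementarity. Indeed, saddle points without strict complementarity can persist under perturbations of $X$ and attract the original algorithm from an open set (Theorem 3). Convergence of the whole sequence follows the established Łojasiewicz method [15–17]. To our knowledge, the other results are new.

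**Notation:** $\mathbb R_{++}$ is the set of positive numbers, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is a vector of ones, and $e_a$ is a coordinate vector. For index sets $I$ and $B$, we write $u_I$ for a subvector and $A_{BI}$ for a submatrix. Subvectors are padded with zeros when needed. A null set is a set of Lebesgue measure zero. The positive constants $c$ and $C$ may change from line to line.

## 2 Alpha-Divergence Based Nonnegative Matrix Factorization

### 2.1 Optimization Problem

Fix $\alpha\in\mathbb R$, $\epsilon>0$ and positive integers $M,N,K$, and let $X\in\mathbb R_{++}^{M\times N}$. We collect the $n=(M+N)K$ entries of $W\in\mathbb R^{M\times K}$ and $H\in\mathbb R^{N\times K}$ in a vector $z$, and put $Y(z)=WH^{\mathrm T}$. The problem is

$$
\text{minimize }\ D(z)=\sum_{i,j}\varphi(X_{ij},Y_{ij}(z))\qquad\text{subject to }\ z\in\mathcal F_\epsilon=[\epsilon,\infty)^n,\tag{1}
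$$

where

$$
\varphi(x,y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)}.
$$

For $\alpha=1$ and $\alpha=0$, which are excluded in [2], we use the limits $x\log(x/y)-x+y$ and $y\log(y/x)-y+x$.

### 2.2 Properties of the Objective Function

For every $\alpha$, the partial derivatives of $\varphi$ satisfy

$$
\varphi_{yy}=\frac{1-\alpha\varphi_y}{y}=x^\alpha y^{-\alpha-1}>0,\qquad \varphi_{xy}=-x^{\alpha-1}y^{-\alpha}<0.\tag{2}
$$

The function $D$ is nonnegative and analytic on $\mathbb R_{++}^n$, and convex in each factor. Its level sets in $\mathcal F_\epsilon$ are compact, because $\varphi(x,y)\to\infty$ as $y\to\infty$ and $Y_{ij}\ge\epsilon\max\{W_{ik},H_{jk}\}$.

Let $J$ be the Jacobian of $Y$ and put $G_{ij}=\varphi_y(X_{ij},Y_{ij})$. The gradient and the Hessian of $D$ are

$$
g=J^{\mathrm T}G,\qquad A=J^{\mathrm T}\operatorname{diag}(\varphi_{yy})J+A^\circ.\tag{3}
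$$

Here $A^\circ$ has the entry $G_{ij}$ at the positions $(W_{ik},H_{jk})$ and $(H_{jk},W_{ik})$, and is zero elsewhere. In particular, $A_{ab}>0$ if $a$ and $b$ lie in the same row of one factor. For $a=W_{ik}$ and $b=H_{jk'}$,

$$
A_{ab}=\varphi_{yy}(X_{ij},Y_{ij})H_{jk}W_{ik'}+\begin{cases}G_{ij},&k=k',\\0,&k\ne k'.\end{cases}\tag{4}
$$

As a function of $(X,z)$, $D$ is definable in the real exponential field, which is o-minimal [18]. We use the following standard facts about definable sets and maps [19].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- For each finite $k$, a definable set is a finite union of $C^k$ manifolds. A definable map is $C^1$ outside a closed null set.
- A definable family of nonempty sets has a definable selection.
- In a definable family of functions of one variable, the number of pieces on which a member is continuous and monotone is uniformly bounded.

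Let $U$ be a cube and let $u(X,s)$ be definable. The last fact and Fubini's theorem give

$$
\int_U\Big|\frac{\partial u}{\partial X_{ij}}\Big|\,dX\le C\sup_{X\in U}|u(X,s)|,\tag{5}
$$

with $C$ independent of the parameter $s$.

For an index set $I$, put $E_I=\{z\in\mathbb R^n_{++}: z_a=\epsilon\text{ for }a\notin I\}$. If $z^*\in E_I$ and $g_I(z^*)=0$, the Łojasiewicz inequality [15] provides $\theta\in[1/2,1)$ and $C$ such that

$$
|D(z)-D(z^*)|^\theta\le C\|g_I(z)\|\qquad\text{for all }z\in E_I\text{ near }z^*.\tag{6}
$$

**Lemma 1.** There is a null set $\mathcal N_1$ such that, for $X\notin\mathcal N_1$, (6) holds with $\theta=1/2$ for every $I$ and every such $z^*$.

*Proof.* Put $t(z)=\|Y(z)-Y(z^*)\|$ and $\psi(z)=\langle G(z^*),Y(z)-Y(z^*)\rangle$. On $E_I$, the function $\psi$ is a quadratic form in $z_I-z_I^*$, so $|\psi|\le C\|\nabla_I\psi\|^2$. Near $z^*$ we have $D-D(z^*)=\psi+O(t^2)$ and $g=\nabla\psi+O(t)$. Hence

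$$
|D(z)-D(z^*)|\le C\big(\|g_I(z)\|^2+t(z)^2\big).
$$

Suppose that the exponent $1/2$ fails at $z^*$. Then along some sequence $z\to z^*$ in $E_I$ we have $t>0$, $\|g_I\|=o(t)$ and $|D-D(z^*)|=o(t)$. By definability, for each $\eta>0$ and all sufficiently small $t>0$ there is $z\in E_I$ with

$$
t(z)=t,\quad\|z-z^*\|\le\eta,\quad\|g_I(z)\|\le\eta t,\quad|D(z)-D(z^*)|\le\eta t.\tag{7}
$$

Assume that, for some $I$, the matrices $X$ having such a point do not form a null set. Then they contain a compact cube $U$ of positive volume on which such a point $z^*(X)$ can be selected in a definable and $C^1$ way. Let $U_{\eta,t}$ be the set of $X\in U$ for which (7) is solvable. For fixed $\eta$, its volume tends to that of $U$ as $t\to0$.

Select a solution $z=z(X,\eta,t)$ definably, and put $z=z^*(X)$ on $U\setminus U_{\eta,t}$. For small $\eta$, all these points lie in one compact subset of $E_I$. The function $h=D(z)-D(z^*(X))$ satisfies $|h|\le\eta t$ and, almost everywhere,

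$$
\frac{\partial h}{\partial X_{ij}}=\big[\varphi_x(X_{ij},Y_{ij}(z))-\varphi_x(X_{ij},Y_{ij}(z^*))\big]+g_I(z)^{\mathrm T}\frac{\partial z_I}{\partial X_{ij}}.
$$

By (2), the absolute values of the brackets sum to at least $ct$ on $U_{\eta,t}$. Integrating and applying (5) to $h$ and $z$, we obtain $ct\operatorname{vol}(U_{\eta,t})\le C\eta t$, with constants independent of $\eta$ and $t$. Dividing by $t$, letting $t\to0$ and then letting $\eta\to0$ gives a contradiction. □

### 2.3 Optimality Conditions

A feasible point is *stationary* if $g_a\ge0$ and $(z_a-\epsilon)g_a=0$ for all $a$. At such a point we divide the variables into

$$
I=\{a:z_a>\epsilon\},\qquad B=\{a:z_a=\epsilon,\ g_a=0\},\qquad S=\{a:g_a>0\},
$$

and put $L=I\cup B$. The variables in $I$ are called *free*. *Strict complementarity* means $B=\emptyset$. A set of variables is *mixed* if it contains entries of both factors. We regard the variables as the vertices of a graph in which $a$ and $b$ are adjacent if $A_{ab}\ne0$.

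**Lemma 2.** There is a null set $\mathcal N_2$ such that, for $X\notin\mathcal N_2$, every stationary point has the following properties.

1. If $u_S=0$ and $(Au)_I=0$, then $Ju=0$.
2. Every mixed set $Q$ with $I\subset Q\subset L$ induces a connected subgraph.

*Proof.* For all index sets $I\subset L$, consider the definable set $\{(X,z):z\in E_I,\ g_L=0\}$ and its subsets given by one further equation $A_{ab}=0$. Decompose each of these finitely many sets into finitely many $C^{n+1}$ manifolds. Let $\mathcal N_2$ consist of the critical values of their projections to $X$. It is null by Sard's theorem.

Let $X\notin\mathcal N_2$, and let $z$ be stationary with index sets $I$ and $L$. For each matrix $\Xi$, any of the corresponding manifolds through $(X,z)$ has a tangent vector $(\Xi,v)$, with $v$ supported in $I$. Differentiating $g_L=0$ gives

$$
(Av)_L+(J^{\mathrm T}\Xi')_L=0,\qquad \Xi'_{ij}=\varphi_{xy}(X_{ij},Y_{ij})\Xi_{ij}.\tag{8}
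$$

By (2), $\Xi'$ is arbitrary. For $u$ as in part 1, we have $u^{\mathrm T}Av=0$. Thus $\langle Ju,\Xi'\rangle=0$ for all $\Xi'$, which proves part 1.

For part 2, it is enough to show that any $a=W_{ik}$ and $b=H_{jk'}$ in $L$ are adjacent or have a common neighbor in $I$. If $k\ne k'$, they are adjacent by (4). Let $k=k'$. If $W_{ik''}$ or $H_{jk''}$ is free for some $k''\ne k$, it is a common neighbor. Otherwise, (2) and (4) show that throughout $E_I$,

$$
A_{ab}=\tau+(1-\alpha\tau)G_{ij},\qquad \tau=1-(K-1)\epsilon^2/Y_{ij}>0.
$$

Suppose that $A_{ab}=0$. Use a manifold on which this equation holds, and take $\Xi'=G$. Since $(J^{\mathrm T}G)_L=0$, (8) and part 1 give $Jv=0$. Along $(\Xi,v)$, the derivative of $Y$ is therefore zero and that of $G$ is $G$. Differentiating $A_{ab}=0$ yields $(1-\alpha\tau)G_{ij}=0$. Hence $A_{ab}=\tau>0$, a contradiction. □

Put $\mathcal N=\mathcal N_1\cup\mathcal N_2$. This null set depends only on $M,N,K,\alpha$ and $\epsilon$. We call a stationary point *good* if $L$ is not mixed, or if $B=\emptyset$ and $A_{II}$ is positive semidefinite. Otherwise we call it *bad*.

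**Lemma 3.** If $X\notin\mathcal N$, every good stationary point $z^*$ is a local minimizer of (1).

*Proof.* Near $z^*$, lowering the variables in $S$ to $\epsilon$ does not increase $D$. It thus suffices to compare $z^*$ with nearby points of $E_L$. If $L$ is not mixed, $D$ is convex on $E_L$ and $g_L(z^*)=0$, so we are done.

Otherwise $L=I$. Put $h(u)=D(z^*+u)-D(z^*)$ for $u\in\mathbb R^I$. By Lemma 1, there is $c>0$ such that $\|\nabla\sqrt{-h}\|>c$ at all points near zero where $h<0$. Suppose that $h(u_0)<0$ for arbitrarily small $u_0$. Minimize

$$
-\sqrt{\max\{-h(u),0\}}+c\|u-u_0\|\qquad\text{over }\|u\|\le2\|u_0\|.
$$

The minimum is negative, so a minimizer $u$ has $h(u)<0$. The gradient bound prevents $u$ from being an interior point. Hence $\|u\|=2\|u_0\|$ and

$$
h(u)<-c^2\|u-u_0\|^2\le-c^2\|u\|^2/4.
$$

For small $u$, this contradicts $\nabla h(0)=0$ and the semidefiniteness of $A_{II}$. □

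We measure the violation of stationarity by a variant of the proximal gap used in [20]:

$$
\rho_a(z)=\sqrt{g_a\min\{z_a-\epsilon,\ g_a\}},\qquad\rho(z)=\Big(\sum_a\rho_a(z)^2\Big)^{1/2}.
$$

The function $\rho$ is continuous on $\mathcal F_\epsilon$ and vanishes exactly at the stationary points. For fixed $z_a$, $\rho_a$ is a 1-Lipschitz function of $g_a$. Also, $\rho_a\ge|\min\{z_a-\epsilon,g_a\}|$.

From now on, $\Omega=\{z\in\mathcal F_\epsilon:D(z)\le\bar D\}$ is a level set containing the initial solution. Let $V$ be the set of values of $D$ at the stationary points in $\Omega$. It contains the minimum of (1).

**Lemma 4.** The set $V$ is finite, and there are $\theta\in[1/2,1)$ and $C$ such that

$$
\operatorname{dist}(D(z),V)^\theta\le C\rho(z)\qquad(z\in\Omega).\tag{9}
$$

If $X\notin\mathcal N$, one can take $\theta=1/2$.

*Proof.* Let $z$ be feasible and close to a stationary point $z^*$. The set $Q=\{a:g_a(z)\le z_a-\epsilon\}$ lies between the sets $I$ and $L$ of $z^*$. Thus $z^*\in E_Q$ and $g_Q(z^*)=0$.

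Define $\hat z\in E_Q$ by lowering the entries of $z$ outside $Q$ to $\epsilon$. For $a\in Q$ we have $|g_a|=\rho_a$. For $a\notin Q$ we have $z_a-\epsilon\le\rho_a$ and $g_a(z_a-\epsilon)=\rho_a^2$. Consequently,

$$
\|z-\hat z\|\le\rho(z),\qquad|D(z)-D(\hat z)|\le C\rho(z)^2,\qquad\|g_Q(\hat z)\|\le C\rho(z).
$$

There are finitely many sets $Q$, so (6) at $\hat z$ gives $|D(z)-D(z^*)|^\theta\le C\rho(z)$ near $z^*$. In particular, all stationary points near $z^*$ have the same value.

Finitely many such neighborhoods cover the stationary points in $\Omega$, and $\rho$ is bounded away from zero on the rest of $\Omega$. Taking the largest exponent proves (9). The last assertion follows from Lemma 1. □

## 3 Proposed Algorithm

### 3.1 Update Rule

Let $x$ be the current value of one variable, and let $f$ be $D$ as a function of that variable alone. With the projected Newton point $x^{\mathrm n}=\max\{\epsilon,x-f'(x)/f''(x)\}$, the rule of Nakatsu and Takahashi [2] returns

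$$
T=\begin{cases}x^{\mathrm n},&f'(x^{\mathrm n})f'(x)\ge0,\\[1mm] x-\dfrac{x^{\mathrm n}-x}{f'(x^{\mathrm n})-f'(x)}f'(x),&\text{otherwise.}\end{cases}\tag{10}
$$

By the mean value theorem, in both cases

$$
T=\max\{\epsilon,\ x-f'(x)/\kappa\},\tag{11}
$$

where $\kappa$ is a value of $f''$ between $x$ and $x^{\mathrm n}$.

As observed in [2], $f$ does not increase along the segment from $x$ to $T$. This is clear in the first case of (10). For the second case, note that $f'$ is concave if $\alpha\ge-1$ and convex otherwise. If $f'$ is concave, comparison with the tangent shows that the second case requires $f'(x)>0$, and comparison with the chord gives $f'(T)\ge0$. If $f'$ is convex, both signs are reversed.

We multiply the step by a random factor, a device used for steepest descent by Raydan and Svaiter [21] and, with small steps, for coordinate descent in [8]. Let $\mu$ be a probability distribution on $[0,2]$ with $\mu((0,1])>0$.

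> **Algorithm 1. Relaxed update of one variable**
>
> 1. Compute $T$ by (10).
> 2. Draw $\omega$ from $\mu$, independently of the past, and set $y\leftarrow\max\{\epsilon,\ x+\omega(T-x)\}$.
> 3. If $f(y)\le f(x)$, return $y$. Otherwise return $x+(\omega/2)(T-x)$.

A *round* applies Algorithm 1 to the $n$ variables in a fixed order, and $z^{(l)}$ is the solution after $l$ rounds. The cost of a round has the same order as in [2]. The point mass at $\omega=1$ gives exactly the iteration in Theorem 1 of [2], which we call the *original algorithm*.

**Lemma 5.** There are $c_0,p,C>0$ such that a round started at any $z\in\Omega$ ends at a point $z^+$ with $D(z^+)\le D(z)$ and $\|z^+-z\|\le C\rho(z)$. With probability at least $p$, the round is *successful*, meaning that

$$
D(z^+)\le D(z)-c_0\rho(z)^2.
$$

*Proof.* No update increases $D$, since the halved step ends between $x$ and $T$. All points used in a round therefore lie in a fixed compact box in $\mathcal F_\epsilon$. On this box $g$ is Lipschitz and $0<\kappa_0\le f''\le\kappa_1$.

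Number the variables in their update order, and let $\sigma_a$ be the value of $\rho_a$ just before $a$ is updated. By (11),

$$
|T-x|\le C\sigma_a,\qquad|f'(x)|\,|T-x|\ge c\sigma_a^2.
$$

The entry $z_a$ has not changed before this update, so $|\sigma_a-\rho_a(z)|\le C\sum_{b<a}\sigma_b$. It follows, using induction on $a$ for the upper bound, that $c\rho(z)\le\sum_a\sigma_a\le C\rho(z)$. This bounds $\|z^+-z\|$.

Choose $\omega_0\in(0,\kappa_0/\kappa_1]$ with $\mu([\omega_0,1])>0$. If $\omega\in[\omega_0,1]$, then $y$ is accepted. Since $|T-x|\le|f'(x)|/\kappa_0$, Taylor's theorem gives

$$
f(y)\le f(x+\omega_0(T-x))\le f(x)-\tfrac12\omega_0|f'(x)|\,|T-x|.
$$

Summing over $a$ proves the last assertion with $p=\mu([\omega_0,1])^n$. □

### 3.2 Behavior Near a Bad Stationary Point

Near a stationary point with Hessian $A$, the algorithm is modeled by coordinate descent for

$$
q(d)=\tfrac12d^{\mathrm T}Ad\qquad\text{on}\qquad\mathcal C=\{d:d_S=0,\ d_B\ge0\}.
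$$

Put $\ell_a=-\infty$ for $a\in I$ and $\ell_a=0$ for $a\in B$. A *move* at $a\in L$ with factor $\omega\in[0,2]$ is

$$
d_a\leftarrow\max\Big\{\ell_a,\ d_a+\omega\big(\max\{\ell_a,\ d_a-(Ad)_a/A_{aa}\}-d_a\big)\Big\}.\tag{12}
$$

Let $\beta(d)=\|d_B\|+\|(Ad)_B\|$. The next lemma is the central step. It says that suitable moves either go below the stationary value, or approach that value while destroying the equalities that define $B$.

**Lemma 6.** Let $X\notin\mathcal N$ and consider a bad stationary point. Suppose that $d^0\in\mathcal C$ is not stationary for $q$ on $\mathcal C$. Let $R$ be the closure of the set of points reachable from $d^0$ by finitely many moves. Then $R$ contains a point with $q<0$, or a point with $q=0$ and $\beta>0$.

*Proof.* Moves are continuous, so they map $R$ into itself. Suppose that the conclusion is false. Then $q\ge0$ on $R$, and

$$
d\in R,\quad d_B=0,\quad(Ad)_I=0\quad\Longrightarrow\quad(Ad)_B=0,\tag{13}
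$$

because the left-hand side implies $q(d)=0$.

*Step 1: the free gradient can be removed.* For $h\in\mathbb R^I$, apply Gauss–Seidel sweeps to $h^{\mathrm T}u+\frac12u^{\mathrm T}A_{II}u$, starting from $u=0$. The iterates are linear in $h$. The vectors $h$ for which they converge therefore form a subspace $\mathcal U$. On $\mathcal U$, the limit $u(h)$ is linear and satisfies $A_{II}u(h)=-h$.

Let $d\in R$ and $h=(Ad)_I$. The sweeps consist of moves with $\omega=1$. A step of length $s$ at $a$ lowers $q$ by $A_{aa}s^2/2$, and $q\ge0$ on $R$, so the steps tend to zero. The increments of successive sweeps are obtained by applying the powers of a fixed matrix to a fixed vector. Since they tend to zero, they decay geometrically. Thus $h\in\mathcal U$, and

$$
\bar d=d+u(h)\in R,\qquad\bar d_B=d_B,\qquad(A\bar d)_I=0.
$$

*Step 2: some free variable can move.* Call $a\in I$ *live* if $(Ad)_a\ne0$ for some $d\in R$. A move at $a$ with $\omega=1$ then changes $Ad$ by a nonzero multiple of $Ae_a$. Hence $(Ae_a)_I\in\mathcal U$, and all neighbors of $a$ in $I$ are live.

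Suppose that no variable is live. Since $d^0$ is not stationary, a move at some $b\in B$ changes it. The vector $(Ad)_I$ remains zero, so $(Ae_b)_I=0$. Lemma 2 gives $Je_b=0$, which is impossible because both factors are positive. Thus a live variable exists.

*Step 3: $A_{II}$ is positive semidefinite.* If $I$ is not mixed, this follows from convexity. Otherwise $I$ is connected by Lemma 2, so all its variables are live and $\mathcal U$ contains the range of $A_{II}$. For any $x\in\mathbb R^I$, the sweeps with $h=A_{II}x$ do not increase $(x+u)^{\mathrm T}A_{II}(x+u)$, and they bring it to the limit zero. Hence $x^{\mathrm T}A_{II}x\ge0$. Since the stationary point is bad, we conclude that $B\ne\emptyset$.

*Step 4: some $d\in R$ has $d_B\ne0$.* Suppose that $d_B=0$ throughout $R$. Then $(Ad)_B\ge0$ throughout $R$, since a negative entry would allow a move off the bound. For $d\in R$ and $h=(Ad)_I$, applying (13) to $\bar d$ gives

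$$
(Ad)_B=-A_{BI}u(h).\tag{14}
$$

The vector $h$ lies in the range of $A_{II}$. A move at $a\in I$ with $\omega=2$ acts on this range by the reflection

$$
h\mapsto h-2h_a(Ae_a)_I/A_{aa}.
$$

These reflections preserve the norm $A_{II}x\mapsto(x^{\mathrm T}A_{II}x)^{1/2}$, so the closure of the group they generate is compact. The Haar average of the orbit of $h$ is fixed by every reflection, and is therefore zero.

The orbit lies in $\mathcal U$, and the linear map on the right of (14) is entrywise nonnegative on it. Having average zero, this map vanishes on the whole orbit. Thus $(Ad)_B=0$ for all $d\in R$.

It follows that no live variable has a neighbor in $B$. By Step 2, the live variables then form a nonempty proper subset of $L$ with no edge to the rest of $L$. Since $L$ is mixed, this contradicts Lemma 2.

*Step 5: the contradiction.* Among the points of $R$ with $d_B\ne0$, choose one for which $d_B$ has the fewest nonzero entries. By Step 1 we may assume $(Ad)_I=0$. Since $\beta(d)>0$, we have $q(d)>0$. Hence $d_b>0$ and $(Ad)_b>0$ for some $b\in B$.

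Make a move at $b$ with $\omega=1$ and apply Step 1, obtaining $d'\in R$. The vector $u=d-d'$ is supported in $I\cup\{b\}$ and satisfies

$$
u_b=\min\{d_b,\ (Ad)_b/A_{bb}\}>0,\qquad(Au)_I=0.
$$

By Lemma 2, $Ju=0$, so $Au=A^\circ u$ by (3). Write $u=u'+u''$, where $u'$ is the part in the factor containing $b$ and $u''$ is the part in the other factor. Then $u''$ is supported in $I$. Since $A^\circ$ couples only different factors,

$$
u_b(Au)_b=u'^{\mathrm T}Au=u'^{\mathrm T}A^\circ u''=u''^{\mathrm T}Au=0.
$$

Therefore $(Ad')_b=(Ad)_b$. After finitely many repetitions we reach $d''\in R$ with $d''_b=0$, $(Ad'')_I=0$ and $(Ad'')_b>0$. The other entries in $B$ are unchanged, so minimality forces $d''_B=0$. This contradicts (13). □

### 3.3 Global Convergence

We call an initial solution *admissible* if, for every nonempty index set $I$, the point obtained by lowering its entries outside $I$ to $\epsilon$ is not stationary. For $a\in I$, the function $g_a$ is strictly increasing in $z_a$. Hence, for each $X$, almost every initial solution is admissible by Fubini's theorem.

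**Theorem 1.** Let $\alpha\in\mathbb R$, $\epsilon>0$, $X\in\mathbb R_{++}^{M\times N}$ and $z^{(0)}\in\mathcal F_\epsilon$. Apply Algorithm 1 in any fixed cyclic order, with $\mu((0,1])>0$. Then the following statements hold with probability one.

- **(a)** $\sum_l\|z^{(l+1)}-z^{(l)}\|<\infty$, and the limit $z^\infty$ is a stationary point of (1).
- **(b)** If $X$ is outside the null set $\mathcal N$, then $\|z^{(l)}-z^\infty\|=O(\gamma^l)$ for a nonrandom $\gamma<1$.
- **(c)** If $X\notin\mathcal N$, $z^{(0)}$ is admissible, and $\mu$ has no atoms and has support $[0,2]$, then $z^\infty$ is a local minimizer of (1). Moreover, unless all entries of one factor of $z^\infty$ equal $\epsilon$, strict complementarity holds and every entry with limit $\epsilon$ equals $\epsilon$ after finitely many rounds.

In particular, (a) and (b) hold deterministically for the original algorithm.

*Proof of (a).* Write $D_l=D(z^{(l)})$ and $r_l=\rho(z^{(l)})$. With each successful round associate the interval $[D_l-c_0r_l^2,D_l]$. These intervals lie in $[0,\bar D]$ and have disjoint interiors. By (9), $2\theta\ge1$ and the boundedness of $r_l$, every $s$ in such an interval satisfies $\operatorname{dist}(s,V)^\theta\le Cr_l$.

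Given the past, each round is successful with probability at least $p$. Hence, for every positive nonincreasing function $w$ on $(0,\infty)$,

$$
pc_0\,\mathbb E\sum_{l:\,r_l>0}r_l^2\,w(Cr_l)\le\int_0^{\bar D}w\big(\operatorname{dist}(s,V)^\theta\big)\,ds.\tag{15}
$$

For $w(t)=1/t$ the integral is finite, because $V$ is finite and $\theta<1$. Thus $\sum_lr_l<\infty$ almost surely. Lemma 5 and the continuity of $\rho$ prove (a).

*Proof of (b).* By Lemma 4, there is $C_0>c_0$ with $\operatorname{dist}(D,V)\le C_0\rho^2$ on $\Omega$. For $\nu\in V$, put

$$
\mathcal G_\nu=\{z\in\Omega:\ c_0\rho(z)^2\le D(z)-\nu\le C_0\rho(z)^2\}.
$$

On the event $D(z^\infty)=\nu$, the iterates almost surely stay in $\mathcal G_\nu$ from some round on. The upper bound holds once $\nu$ is the element of $V$ nearest to $D_l$. If the lower bound failed infinitely often, the conditional Borel–Cantelli lemma would give a successful round with $D_{l+1}<\nu$, which is impossible.

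Now start at $z\in\mathcal G_\nu$, and let $\tau$ be the first $l$ with $z^{(l)}\notin\mathcal G_\nu$. Before time $\tau$, a successful round multiplies $D_l-\nu$ by at most $1-c_0/C_0$. Put $\gamma_0=1-p+p\sqrt{1-c_0/C_0}<1$. By induction,

$$
\mathbb E\big[\sqrt{D_l-\nu};\ \tau>l\big]\le\gamma_0^l\sqrt{D(z)-\nu}.
$$

Lemma 5 then gives

$$
\mathbb E\big[\|z^{(l+1)}-z^{(l)}\|;\ \tau>l\big]\le C\gamma_0^l\sqrt{D(z)-\nu}.\tag{16}
$$

For $\gamma\in(\gamma_0,1)$, the sum $\sum_{l<\tau}\gamma^{-l}\|z^{(l+1)}-z^{(l)}\|$ is therefore almost surely finite. Applying this at every starting round and for every $\nu$ proves (b).

*Proof of (c).* We show that $z^\infty$ is almost surely good. Fix $\nu\in V$ and a partition $(I,B,S)$. Let $Z$ be the set of bad stationary points in $\Omega$ with this value and partition. There are finitely many such sets, so it suffices to prove $\mathbb P(z^\infty\in Z)=0$ when $Z\ne\emptyset$.

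**1. (No finite arrival)** We have $I\ne\emptyset$. Otherwise Lemma 2, applied to $e_b$, would give $B=\emptyset$, and the points of $Z$ would be good.

Suppose that an iterate lies in $Z$. By admissibility, some earlier update changed a variable in $I$. Consider the last such update, say at $a$. Its result exceeds $\epsilon$. It is also the unique zero of $g_a$ as a function of $z_a$, when the other variables in $I$ keep their current values and those outside $I$ are set to $\epsilon$. This zero is determined before $\omega$ is drawn. Since $T\ne x$, at most two values of $\omega$ produce it.

There are countably many updates and $\mu$ has no atoms, so almost surely no iterate lies in $Z$. Stationary points are fixed by the algorithm. Hence, on the event $z^\infty\in Z$, almost surely no iterate is stationary.

**2. (Identification)** If $g_a(z^\infty)>0$, then $T=\epsilon$ in all sufficiently late updates of $a$. Almost surely, infinitely many of these updates have $\omega\ge1$. After the first of them, $z_a$ remains equal to $\epsilon$.

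**3. (Reduction to a sequence)** Put

$$
\mathcal H=\{z\in\mathcal G_\nu:\ \rho(z)>0,\ z_S=\epsilon\mathbf 1\}.
$$

Let $\pi(z)$ be the probability that a run started at $z$ has all its iterates in $\mathcal H$ and its limit in $Z$. By the preceding arguments and the Markov property, it suffices to show that $\pi\equiv0$.

The function $\hat\beta(z)=\|z_B-\epsilon\mathbf 1\|+\|g_B(z)\|$ is Lipschitz on $\Omega$ and vanishes on $Z$. A run from $z$ with limit in $Z$ has length at least $\operatorname{dist}(z,Z)$. Summing (16), we obtain a constant $C_1$ such that

$$
\pi(z)\max\{\operatorname{dist}(z,Z),\ \hat\beta(z)\}\le C_1\sqrt{D(z)-\nu}\qquad(z\in\mathcal H).\tag{17}
$$

Outside $\mathcal H$ we have $\pi=0$.

Suppose that $\pi\not\equiv0$. By Lévy's zero–one law, $\pi(z^{(l)})\to1$ almost surely on the event defining $\pi$. Thus there are points $z_m\in\mathcal H$ with $z_m\to z^*\in Z$ and $\pi(z_m)\to1$.

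**4. (Rescaling)** Put $t_m=\rho(z_m)$, so that $t_m>0$ and $t_m\to0$. By (17), there are $\zeta_m\in Z$ with $\|z_m-\zeta_m\|=O(t_m)$. Passing to a subsequence, we may assume that $(z_m-\zeta_m)/t_m\to d^0\in\mathcal C$.

Let $A$ be the Hessian at $z^*$. We have $\zeta_m\to z^*$, $D(\zeta_m)=\nu$ and $g_L(\zeta_m)=0$. Hence, whenever $d_m\to d$ in $\mathcal C$,

$$
\frac{g_L(\zeta_m+t_md_m)}{t_m}\to(Ad)_L,\qquad\frac{D(\zeta_m+t_md_m)-\nu}{t_m^2}\to q(d).\tag{18}
$$

If $d^0$ were stationary for $q$ on $\mathcal C$, this would give $\rho(z_m)/t_m\to0$. Therefore $d^0$ is not stationary.

Consider an update at $\zeta_m+t_md_m$ with a fixed factor $\omega<2$. For large $m$, a variable in $S$ does not change. For $a\in L$, both $\kappa$ and the values of $f''$ at the points involved tend to $A_{aa}$. By (11) and (18), the rescaled trial point converges to the result of the move (12). The trial point is accepted for large $m$, because $|y-x|\le\omega|f'(x)|/\kappa$ implies

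$$
f(y)-f(x)\le-|f'(x)|\,|y-x|\,\big(1-\omega/2-o(1)\big).
$$

By induction, the same convergence holds for any fixed finite sequence of updates with factors below $2$.

**5. (Escape)** By Lemma 6, finitely many moves lead from $d^0$ into the open set

$$
\{d:\ 4C_1^2q(d)<\beta(d)^2\}.
$$

Inserting factors $\omega=0$, we can arrange these moves as $s$ complete rounds in the prescribed order. Moves depend continuously on their factors, and $\mu$ has full support. Hence there is a set of factor sequences in $[0,2)^{ns}$, of probability $p_0>0$, all of which lead into the same open set.

Let $z_m'$ be the result of $s$ actual rounds from $z_m$. For each of these factor sequences, item 4 gives

$$
4C_1^2\big(D(z_m')-\nu\big)<\hat\beta(z_m')^2
$$

for all large $m$. By (17), $\pi(z'_m)\le1/2$. Since $\pi(z_m)\le\mathbb E\,\pi(z'_m)$, Fatou's lemma gives $\liminf_m(1-\pi(z_m))\ge p_0/2$. This contradicts $\pi(z_m)\to1$.

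Thus $z^\infty$ is almost surely good, and it is a local minimizer by Lemma 3. If neither factor has all entries equal to $\epsilon$, then $L$ is mixed, so $B=\emptyset$. Item 2 gives the final assertion. □

We can stop the algorithm as soon as $\rho(z^{(l)})\le\delta$. This implies the stopping condition of [2] with $\delta_1=\delta_2=\delta$. Finite termination was proved there without a bound on the number of rounds. The next theorem gives such a bound when no update is skipped, which corresponds to $\delta_3=0$ in [2].

**Theorem 2.** In the setting of Theorem 1, let $n_\delta$ be the number of indices $l$ with $\rho(z^{(l)})>\delta$, where $0<\delta\le1/2$. For every positive $X$ there are $C$ and $\chi<1$ such that $\mathbb E\,n_\delta\le C\delta^{-\chi}$. If $X\notin\mathcal N$, then

$$
\mathbb E\,n_\delta\le C\log(1/\delta).
$$

The constants are uniform over $z^{(0)}\in\Omega$. For the original algorithm, the bounds hold without expectation.

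*Proof.* Take $w(t)=(t+\delta)^{-2}$ in (15). Each index with $r_l>\delta$ contributes at least $(C+1)^{-2}$ to the sum. The integral is at most $2|V|\int_0^{\bar D}(s^\theta+\delta)^{-2}ds$. This is $O(\log(1/\delta))$ for $\theta=1/2$, and $O(\delta^{1/\theta-2})$ for $1/2<\theta<1$. □

## 4 Comparison with the Original Algorithm

We now show that generic data and a random initial solution are not enough to give the original algorithm property (c). Here a round updates $W$ column by column and then $H$ column by column.

**Theorem 3.** For every $\alpha\in\mathbb R$ and $\epsilon>0$ there is $K_0$ with the following property. If $K\ge K_0$ and $M=N$ is any positive multiple of four, there is a nonempty open set of pairs $(X,z^{(0)})$ for which the original algorithm converges to a stationary point that is not a local minimizer.

*Proof.* The scaling $(W,H,X)\mapsto(\epsilon W,\epsilon H,\epsilon^2X)$ reduces the claim to $\epsilon=1$.

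*Step 1: a stationary point.* First let $M=N=4$ and $K\ge4$. Put $w=(2,2,1,1)^{\mathrm T}$, $w'=(1,1,2,1)^{\mathrm T}$ and

$$
\begin{aligned}W^*&=(\mathbf 1,\dots,\mathbf 1,\ w,\ \mathbf 1,\ w'),\\ H^*&=(\mathbf 1,\dots,\mathbf 1,\ \mathbf 1,\ w,\ w'),\end{aligned}\qquad
\Gamma=\begin{pmatrix}-1&2&1&-2\\2&-1&1&-2\\1&1&-9&16\\-2&-2&16&0\end{pmatrix}.
$$

We call the first $K-3$ columns *idle*. The matrix $Y^*=W^*H^{*\mathrm T}$ is symmetric, with entries $K+O(1)$. For $K>16|\alpha|$, define

$$
X^*_{ij}=Y^*_{ij}(1-\alpha\Gamma_{ij}/K)^{1/\alpha},
$$

taking the limit if $\alpha=0$. Then $G=\Gamma/K$, and the gradients with respect to the two factors are $GH^*$ and $GW^*$. We have

$$
\Gamma\mathbf 1=(0,0,9,12)^{\mathrm T},\qquad\Gamma w=(1,1,11,8)^{\mathrm T},\qquad\Gamma w'=(1,1,0,28)^{\mathrm T}.
$$

Thus $(W^*,H^*)$ is stationary. Each factor has one free entry in each of rows 1, 2 and 3, and $B$ consists of the idle entries in rows 1 and 2. On $E_I$ and for any data, each variable in $B$ has the same partial derivative as the free entry in its row, since both multiply a column of ones.

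By symmetry and (3),

$$
A_{II}=\begin{pmatrix}A_1&A_2\\A_2&A_1\end{pmatrix},
$$

where $A_1$ is diagonal and $A_2$ is symmetric. As $K\to\infty$,

$$
KA_1\to\operatorname{diag}(4,4,7),\qquad KA_2\to\begin{pmatrix}1&1&1\\1&1&1\\1&1&-5\end{pmatrix}.
$$

The limit of $P=-A_1^{-1}A_2$ has the eigenvalues $0$ and $\lambda_\pm=(3\pm\sqrt{345})/28$, with $\lambda_+\approx0.77$ and $\lambda_-\approx-0.56$. An eigenvector for $\lambda_+$ is $(1,1,-2-4\lambda_+)^{\mathrm T}$. Hence, for all large $K$, $P$ has a simple eigenvalue $\lambda\in(0,1)$ whose eigenvector $v$ has $v_1,v_2>0$, and its other eigenvalues have modulus at most some $\lambda'<\lambda$. Fix such a $K$.

For $M=N=4r$, repeat each row of the factors, and each row and column of $X^*$, $r$ times. This replaces $P$ by $P\otimes(\mathbf 1\mathbf 1^{\mathrm T}/r)$, which adds only zero eigenvalues. We keep the same notation, and "rows 1 and 2" now includes their copies.

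*Step 2: persistence as a saddle point.* Since $\pm1$ are not eigenvalues of $P$, the matrix $A_{II}$ is nonsingular. For $X$ near $X^*$, the implicit function theorem gives a nearby $z^*(X)\in E_I$ with $g_I=0$. By Step 1 we also have $g_B=0$, and $g_S>0$ by continuity. Thus $z^*(X)$ is stationary.

In each factor, add $t>0$ to the entry $(1,1)$ and subtract $t$ from the free entry of the first row. This is feasible for small $t$. It increases $Y_{11}$ by $t^2$ and leaves the rest of $Y$ unchanged. Since $G_{11}<0$, the point $z^*(X)$ is not a local minimizer.

*Step 3: attraction.* Start in $E_I$ near $z^*(X)$. Let $\xi_{-1}$ and $\xi_0$ be the deviations from $z^*(X)$ of the free entries of $W$ and $H$, respectively. For $m\ge1$, let $\xi_m$ be the deviation of the factor updated in half-round $m$, after that update.

Suppose that the nonfree entries are still equal to $1$. At the start of half-round $m+1$, the gradient with respect to the free entries of the factor being updated is

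$$
A_1(\xi_{m-1}-P\xi_m)+O(\eta)(\|\xi_{m-1}\|+\|\xi_m\|).\tag{19}
$$

Here $\eta$ can be made arbitrarily small by taking $X$ close to $X^*$ and the deviations small. If the entries of (19) in rows 1 and 2 are positive, the variables in $B$ stay at $1$, because the idle columns are visited first. The variables in $S$ also stay at $1$. Different rows of a factor do not interact, so (11) gives

$$
\xi_{m+1}=P\xi_m+O(\eta)(\|\xi_{m-1}\|+\|\xi_m\|).\tag{20}
$$

The matrix $P$ is self-adjoint for the inner product defined by $A_1$. Decompose $\xi_m=s_mv+u_m$ orthogonally for this inner product, and use its norm. Assume that

$$
\|u_{m-1}\|<\sigma s_{m-1},\qquad\|u_m\|<\sigma s_m,\qquad\lambda/2<s_m/s_{m-1}<1.\tag{21}
$$

Choose first $\sigma>0$ and then $\eta$ sufficiently small. The entries of (19) in rows 1 and 2 are

$$
(A_1v)_i(s_{m-1}-\lambda s_m)+O(\sigma+\eta)s_m>0.
$$

By (20), $s_{m+1}=(\lambda+O(\eta))s_m$ and $\|u_{m+1}\|\le(\lambda'\sigma+O(\eta))s_m$. Hence (21) persists, $s_m$ decreases geometrically, and the iterates converge to $z^*(X)$.

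Condition (21) holds for $X=X^*$, $\xi_{-1}=sv$ and $\xi_0=\lambda sv$ with small $s>0$. In the first round from this point, every nonfree entry has a strictly positive derivative when it is visited. After a sufficiently small perturbation of $X$ and of the initial solution within $\mathcal F_1$, rule (10) therefore still sets all these entries to $1$ in the first round. The effect of the perturbation is absorbed by the error terms in (19) and (20), and the strict inequalities (21) remain valid. This gives the required open set. □

The exceptional set in Theorem 1(b) cannot be removed either. Take $\alpha=-1$, $K=1$ and $X=\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$, for which Newton steps are exact. If one factor is $b(1+t,1-t)^{\mathrm T}$ and the bound is inactive, the other becomes $b'(1+t',1-t')^{\mathrm T}$, where

$$
t'=\frac{t}{1+t^2},\qquad bb'=\frac{3(1+t^2)}{2(1+t^2+t^4)}.
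$$

Starting from $0<t<1$, we have $t\sim(2m)^{-1/2}$ after $m$ half-rounds. The values $t^4$ are summable, so the scales $b$ stay bounded away from zero and infinity. For small $\epsilon$ the bound is thus never active, and the original algorithm converges sublinearly.

## 5 Conclusion

For positive data and a positive lower bound on the factors, we have shown that the algorithm of Nakatsu and Takahashi always converges, and converges linearly for almost all data. Its limit can nevertheless be a saddle point on an open set of inputs. Random relaxation removes this defect: for almost all data and initial solutions, the iterates converge linearly to a local minimizer with probability one.

Our constants depend on the data, the level set, the matrix sizes, $\alpha$, $\epsilon$ and $\mu$. We claim neither a bound polynomial in the dimension nor global optimality. The case $\epsilon=0$ and an experimental study of the choice of $\mu$ remain for future work.
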